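# The Exact Approximability of Nonconvex Low Rank Minimization

Claude

*Autonomous unpublished manuscript*

### Abstract

This work determines how well the nonconvex low rank minimization problem

$$\min_{\mathbf X}\ \sum_{i=1}^m g(\sigma_i(\mathbf X))+h(\mathbf X)$$

can be solved globally in polynomial time, when the loss $h\ge0$ has curvature between $\alpha$ and $\beta$. For every nondecreasing penalty $g$, the best approximation ratio is a ratio of two scalar proximal values, unless P = NP. It is attained by Generalized Singular Value Thresholding (GSVT), iterated with a relaxed penalty and applied once with $g$. With $\kappa=\beta/\alpha$, the ratio is at most $(1+\sqrt\kappa)/2$, with equality for the rank. We also characterize when one can match the global minimum for a second penalty. For the usual surrogates, that characterization is exact already for least squares. The Schatten-$p$ weight must be inflated by exactly $\kappa^{1-p}$, and a rank constraint must be relaxed by exactly $\kappa$.

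## Introduction

Nonconvex penalties on the singular values, such as the $\ell_p$-norm, Logarithm, SCAD and MCP, are widely used because they are less biased than the nuclear norm. They lead to the problem

$$\min_{\mathbf X\in\mathbb R^{m\times n}}F_g(\mathbf X)=\sum_{i=1}^m g(\sigma_i(\mathbf X))+h(\mathbf X),\qquad m\le n.\tag{1}$$

We consider differentiable losses $h\ge0$ which satisfy

$$\frac\alpha2\|\mathbf Y-\mathbf X\|_F^2\le h(\mathbf Y)-h(\mathbf X)-\langle\nabla h(\mathbf X),\mathbf Y-\mathbf X\rangle\le\frac\beta2\|\mathbf Y-\mathbf X\|_F^2,\tag{2}$$

either for all $\mathbf X,\mathbf Y$ or, as in matrix sensing, only for matrices of low rank.

Lu et al. (2015) showed that GSVT solves (1) globally when $\alpha=\beta$, however nonconvex $g$ is. For other losses they iterate GSVT in the Generalized Proximal Gradient (GPG) method, and their guarantee concerns stationary points only. Such points may be poor. Take $g(s)=\mathbf 1_{s\ne0}$ and $h(x)=\frac\alpha2(x-b)^2$, with $b$ slightly below $\sqrt{2\beta}/\alpha$. GPG with step $1/\beta$ never leaves $0$, whose value is nearly $\kappa$ times the minimum. This raises two questions. Which global guarantees can GSVT give? Can any efficient method give better ones?

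Earlier work provides partial answers. Global results are known when the curvature of $h$ offsets the concavity of $g$ (Loh and Wainwright 2015), for isotropic losses (Chen, Jiang, and Wang 2025; Kamber and Parhi 2026), and for the factored nuclear norm under restricted isometry (McRae and Zhang 2026). Convex relaxations which absorb a quadratic term into the penalty have been studied as quadratic envelopes (Larsson and Olsson 2016; Carlsson 2019) and as perspective relaxations (Dong, Chen, and Linderoth 2015; Bertsimas, Cory-Wright, and Pauphilet 2023). Sparse versions of (1) are hard to approximate (Foster, Karloff, and Thaler 2015; Chen et al. 2017), but those results do not identify the best guarantee at given $\alpha$ and $\beta$.

More is known about competing with the best matrix of rank $r$. Hard thresholding uses rank $O(\kappa^2r)$ (Jain, Tewari, and Kar 2014). Liu and Barber (2020) reduce this to about $(2\kappa-1)r$, which is optimal in their class of thresholding methods. Axiotis and Sviridenko (2021; 2022) give other algorithms with linear dependence on $\kappa$. They conjecture that this order is necessary for sparse least squares. We recall, but have not been able to check, a 2026 proof of that conjecture by Lin, Mirrokni and Woodruff under a small-set expansion hypothesis.

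In this work, we answer both questions exactly, assuming only P ≠ NP. One scalar inequality decides whether a guarantee is attainable. When it holds, a small modification of GPG attains the guarantee. When it fails, no polynomial time algorithm does. Table 1 lists some consequences for least squares. For the rank constraint we obtain rank $\lceil\kappa r\rceil$ and show that no smaller factor is possible, which also proves the conjecture above with the sharp constant.

Table 1: The least $c\ge1$ for which $F_g(\widehat{\mathbf X})\le\min F_{cg}$ is attainable in polynomial time, up to an arbitrarily small error. The threshold $\theta_a$ is defined in (7).

| Penalty | $\theta_a(g)$ | Least $c$ |
|---|---|---|
| Rank, $\lambda\mathbf 1_{s\ne0}$ | $\sqrt{2\lambda a}$ | $\kappa$ |
| $\ell_p$-norm, $\lambda s^p$ | $C_p(\lambda a^{1-p})^{1/(2-p)}$ | $\kappa^{1-p}$ |
| MCP, $\int_0^s(\lambda-x/\gamma)_+dx$ | $\lambda\min\{1,\sqrt{a\gamma}\}$ | $\max\{1,\min\{\kappa,1/(\alpha\gamma)\}\}$ |

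## Optimal Global Guarantees

### Problem Reformulation

Fix rational numbers $0\le\alpha<\beta$, and let $\Delta=\beta-\alpha$. A *penalty* is an even, lower semicontinuous function $g:\mathbb R\to[0,\infty)$ which is nondecreasing on $[0,\infty)$ and has $g(0)=0$. Unless stated otherwise, a *loss* is a function $h\ge0$ satisfying (2) everywhere.

Given penalties $g,f$ and $\rho\ge1$, we ask for a matrix $\widehat{\mathbf X}$ such that

$$F_g(\widehat{\mathbf X})\le\rho\,F_f(\mathbf Y)+\varepsilon\|\mathbf Y\|_F^2\quad\text{for all }\mathbf Y.\tag{3}$$

For $f=g$, this is an approximation ratio. For $\rho=1$, it is the basic inequality from which statistical bounds for global minimizers are usually derived.

Two scalar functions describe the answer. The first is the proximal value

$$e_g(b)=\min_x\ g(x)+\frac\beta2(x-b)^2.$$

The second is the proximal hull $f^{[a]}$ (Rockafellar and Wets 1998). For $a\ge0$, it is defined by letting $f^{[a]}(s)+\frac a2s^2$ be the convex envelope of $f(s)+\frac a2s^2$. Equivalently,

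$$f^{[a]}(s)=\inf\Big\{\mathbb Ef(\xi)+\frac a2\operatorname{Var}\xi\ :\ \mathbb E\xi=s\Big\},\tag{4}$$

where $\xi$ takes finitely many values. The hull is even and continuous, and $0\le f^{[a]}\le f$. For $a>0$, the hull of $\lambda\mathbf 1_{s\ne0}$ is

$$M_{\lambda,a}(s)=\lambda-\frac a2\big(\sqrt{2\lambda/a}-|s|\big)_+^2.\tag{5}$$

**Lemma 1.** *(Lu et al. 2015, Theorems 1 and 2) Let $q\ge0$ be even and lower semicontinuous, with $q(0)=0$. Then*

$$\min_{\mathbf X}\sum_iq(\sigma_i(\mathbf X))+\frac\beta2\|\mathbf X-\mathbf B\|_F^2=\sum_ie_q(\sigma_i(\mathbf B)).$$

*A minimizer $\mathbf{Prox}^\sigma_{q/\beta}(\mathbf B)$ is obtained by solving the scalar problem at each singular value of $\mathbf B$.*

Their proof by von Neumann's inequality also covers the constraint $\operatorname{rank}\mathbf X\le R$. One treats the $R$ largest singular values in the same way and sets the others to zero. We denote the result by $\mathbf{Prox}^{\sigma,R}_{q/\beta}(\mathbf B)$.

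**Theorem 1.** *Let $g,f$ be penalties and $\rho\ge1$. Consider the condition*

$$e_g(b)\le\rho\,e_{f^{[\alpha]}}(b)\quad\text{for all }b\ge0.\tag{6}$$

*(1) If (6) holds, then for every loss, $T$ gradient evaluations and $T$ GSVT steps give (3) with $\varepsilon=\rho\Delta/(2T)$.*

*(2) If (6) fails, there is $\varepsilon>0$ such that no polynomial time algorithm gives (3) for every loss, unless P = NP.*

The losses in part (2) are piecewise quadratic and are given by explicit rational data. Their values and gradients are computable in polynomial time. No restriction is placed on how the algorithm uses the data.

**Corollary 1.** *Unless P = NP, the best polynomial time approximation ratio for (1), in the sense of (3) with arbitrarily small $\varepsilon$, is*

$$\Gamma_g=\sup_{b>0}\frac{e_g(b)}{e_{g^{[\alpha]}}(b)},$$

*where $0/0=1$. If $\alpha>0$, then $\Gamma_g\le(1+\sqrt\kappa)/2$ for every penalty, with equality for the rank.*

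If $\alpha=0$ and $g\ne0$ is sublinear at infinity, then $g^{[0]}=0$ and no constant ratio is attainable.

### Least Squares Losses

We now turn to losses of the form $\frac12\|\mathcal A(\mathbf X)-\mathbf y\|^2$. Define

$$\theta_a(g)=\inf_{s>0}\ \frac{g(s)}s+\frac a2s.\tag{7}$$

The number $\theta_\beta(g)/\beta$ is the threshold of the proximal operator. That is, $e_g(b)=\frac\beta2b^2$ exactly when $\beta|b|\le\theta_\beta(g)$.

**Theorem 2.** *Let $\alpha>0$. The conclusion of Theorem 1(2) holds already for least squares losses in each of the following cases:*

*(1) $e_g(b)>2\rho\,e_{f^{[\alpha]}}(b)$ for some $b$;*

*(2) $\rho=1$ and $\theta_\alpha(f)<\theta_\beta(g)$.*

Case (1) places the best ratio for least squares between $\Gamma_g/2$ and $\Gamma_g$. Case (2) is exact under the assumption which Lu et al. (2015) introduced for their scalar solver. We allow in addition a jump at zero.

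**Assumption 1.** *The penalty is concave on $[0,\infty)$ and differentiable on $(0,\infty)$, and its derivative is convex.*

This covers the rank, $\ell_p$-norm, Logarithm, MCP, Geman and Laplace penalties.

**Proposition 1.** *Let $\alpha>0$, and let $f\ge g$ both satisfy Assumption 1. If $\theta_\beta(g)\le\theta_\alpha(f)$, then (6) holds with $\rho=1$.*

Theorem 1(1), Theorem 2(2) and Proposition 1 together give the next result.

**Corollary 2.** *Let $\alpha>0$, let $f\ge g$ satisfy Assumption 1, and suppose P ≠ NP. For least squares losses, (3) with $\rho=1$ is attainable in polynomial time for every $\varepsilon>0$ if and only if $\theta_\beta(g)\le\theta_\alpha(f)$.*

Taking $f=cg$ and using $\theta_\alpha(cg)=c\,\theta_{\alpha/c}(g)$ gives Table 1. The remaining proofs are in the supplementary material.

## Algorithms

This section gives the algorithm behind Theorem 1(1) and extends it to losses which satisfy (2) only at low rank. It then treats the rank constraint.

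### Relaxed Generalized Proximal Gradient Algorithm for (1)

**Algorithm 1:** Relaxed GPG

**Input:** penalties $g,f$; curvature $a$; rank bound $R$; number of steps $T$; $\mathbf X^0=\mathbf 0$.

1. For $t=0,\dots,T-1$, set $\mathbf B^t=\mathbf X^t-\frac1\beta\nabla h(\mathbf X^t)$ and $\mathbf X^{t+1}=\mathbf{Prox}^{\sigma,R}_{f^{[a]}/\beta}(\mathbf B^t)$.
2. Return $\widehat{\mathbf X}=\mathbf{Prox}^{\sigma,R}_{g/\beta}(\mathbf B^{T-1})$.

The iterate $\mathbf X^T$ is needed only in the analysis. As in GPG, each step costs one gradient, one SVD and at most $m$ scalar problems.

**Theorem 3.** *Suppose $e_g\le\rho\,e_{f^{[a]}}$ with $\rho\ge1$. Algorithm 1 satisfies*

$$F_g(\widehat{\mathbf X})\le\rho\Big(F_f(\mathbf Y)+\frac{\Delta}{2T}\|\mathbf Y-\mathbf X^0\|_F^2\Big)$$

*in each of the following cases:*

*(1) $R=m$, $a=\alpha$, and $\mathbf Y$ is arbitrary.*

*(2) Condition (2) is assumed only for matrices of rank at most $R$, $f$ is concave on $[0,\infty)$, $\operatorname{rank}\mathbf Y\le r<R$, and $a=\alpha-\beta\sqrt{r/(R-r)}>0$.*

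Case (1) proves Theorem 1(1), and it holds for any starting point. If $\alpha>0$ and $\mathbf X^0$ minimizes $h$, then $\|\mathbf Y-\mathbf X^0\|_F^2\le2h(\mathbf Y)/\alpha$. The bound then becomes purely multiplicative, with factor $\rho(1+(\kappa-1)/T)$.

In case (2), formula (4) gives $f^{[a]}\ge(a/\alpha)f^{[\alpha]}$. So assuming (2) only up to rank $R=O(\kappa^2r/\delta^2)$ costs a factor $1+\delta$. The hard losses satisfy (2) at all ranks, so the lower bounds apply to this setting as well.

### Rank Constrained Minimization

For a rank constraint, we use the hull (5) and choose its height at each step. Its proximal operator is the firm thresholding of Gao and Bruce (1997). Put $\sigma_k=0$ if $k>m$.

**Algorithm 2:** Relaxed GPG for a rank constraint

**Input:** rank $r$; $k=\lceil\kappa r\rceil$; number of steps $T$; $\mathbf X^0=\mathbf 0$.

1. For $t=0,\dots,T-1$:
   - Set $\mathbf B^t=\mathbf X^t-\frac1\beta\nabla h(\mathbf X^t)$ and $\eta_t=\sigma_k(\mathbf B^t)$.
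   - Obtain $\mathbf X^{t+1}$ by applying $\sigma\mapsto\min\{\sigma,\frac\kappa{\kappa-1}(\sigma-\eta_t)_+\}$ to the singular values of $\mathbf B^t$.
   - Let $\widehat{\mathbf X}^t$ be the rank $k$ truncated SVD of $\mathbf B^t$.
2. Return the $\widehat{\mathbf X}^t$ with the smallest loss.

**Theorem 4.** *Let $\alpha>0$.*

*(1) If (2) holds for matrices of rank at most $k=\lceil\kappa r\rceil$, Algorithm 2 returns a matrix of rank at most $k$ with*

$$h(\widehat{\mathbf X})\le h(\mathbf Y)+\varepsilon\|\mathbf Y\|_F^2\quad\text{whenever }\operatorname{rank}\mathbf Y\le r,\tag{8}$$

*where $\varepsilon=\Delta/(2T)$.*

*(2) For every $1\le c<\kappa$, there is $\varepsilon>0$ such that no polynomial time algorithm gives (8) with rank at most $cr$, unless P = NP. This holds already for least squares losses.*

The iterates and the outputs of Algorithm 2 come from two different thresholding operators. This is why the lower bound of Liu and Barber (2020) does not apply to it.

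All the results also hold for vectors, with the penalty applied to the coordinates and sparsity in place of rank. The proofs of the upper bounds are the same. For the lower bounds, restrict the hard losses to diagonal matrices.

## Conclusions

This paper found the exact limit of polynomial time global optimization for problem (1) under curvature bounds, for every penalty, and showed that GSVT reaches it. The only change to GPG is to iterate with the proximal hull and keep the original penalty for the last step.

These are worst case results, and particular losses may be easier. For least squares, the penalty inflation under Assumption 1 and the rank inflation are exact, but the approximation ratio is determined only within a factor of two. Closing that gap is left open.

# Supplementary Material

## 1 Analysis of the Proximal Hull

Let $a>0$ and $p(s)=f(s)+\frac a2s^2$. This function is lower semicontinuous and superlinear. So the set where it exceeds its convex envelope is a union of disjoint bounded open intervals, which we call *bridges*. On each bridge the envelope is a supporting line of $p$ which touches $p$ at both endpoints. Zero lies in no bridge.

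### 1.1 Proof of Corollary 1

The formula for $\Gamma_g$ is Theorem 1 with $f=g$.

Let $\alpha>0$, $M=M_{\lambda,\alpha}$ and $s=\sqrt{2\lambda/\alpha}$. The minimizer defining $e_M(b)$ is $0$ for $0\le b\le s/\kappa$, is $(\beta b-\alpha s)/\Delta$ for $s/\kappa\le b\le s$, and is $b$ for $b\ge s$. In the middle range, $e_M(b)=\lambda-\frac{\alpha\beta}{2\Delta}(s-b)^2$. Taking $b=s/\sqrt\kappa$ gives

$$e_M\big(\sqrt{2\lambda/\beta}\big)=\frac{2\lambda}{1+\sqrt\kappa}.\tag{9}$$

At the same point, the proximal value of $\lambda\mathbf 1_{s\ne0}$ is $\lambda$. Hence $\Gamma_g\ge(1+\sqrt\kappa)/2$ for the rank.

Now take any penalty $g$ and any $b>0$. Put $\lambda=e_g(b)$ and $x_0=b-\sqrt{2\lambda/\beta}$. Then $x_0\ge0$, because $\lambda\le\frac\beta2b^2$. For $x\ge x_0$, the definition of $e_g$ and the monotonicity of $g$ give

$$g(x)\ge\lambda-\frac\beta2(b-x)_+^2=M_{\lambda,\beta}(x-x_0)\ge M_{\lambda,\alpha}(x-x_0).$$

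So $q(x)=M_{\lambda,\alpha}((|x|-x_0)_+)$ lies below $g$. Since $q(x)+\frac\alpha2x^2$ is convex, $q\le g^{[\alpha]}$. By (9),

$$e_{g^{[\alpha]}}(b)\ge e_q(b)=e_M(b-x_0)=\frac{2e_g(b)}{1+\sqrt\kappa}.\qquad\square$$

### 1.2 Proof of Proposition 1

Under Assumption 1, $p'$ is convex on $(0,\infty)$. Suppose a bridge has endpoints $0<s_0<s_1$. Then $p'(s_0)$, $p'(s_1)$ and the mean of $p'$ on $[s_0,s_1]$ all equal the slope of the bridge. By convexity, $p'$ is constant there, which is a contradiction.

So the only possible bridge in $[0,\infty)$ starts at zero, and its slope is $\inf_{s>0}p(s)/s$. Hence there are $s_f,s_g\ge0$ such that

$$f^{[\alpha]}(s)=\begin{cases}\theta_\alpha(f)s-\frac\alpha2s^2,&0\le s\le s_f,\\ f(s),&s\ge s_f,\end{cases}\qquad g^{[\beta]}(s)=\begin{cases}\theta_\beta(g)s-\frac\beta2s^2,&0\le s\le s_g,\\ g(s),&s\ge s_g.\end{cases}$$

We show that $g^{[\beta]}(s)\le f^{[\alpha]}(s)$. For $s\ge s_f$, this follows from $g^{[\beta]}\le g\le f$. For $s\le\min\{s_f,s_g\}$, it follows from the two formulas.

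It remains to treat $s_g<s<s_f$. The function

$$\frac{g(s)}s+\frac\alpha2s=\frac{g(0+)}s+\int_0^1g'(xs)\,dx+\frac\alpha2s$$

is convex. At $s_g$ it is at most $\theta_\beta(g)$. If $s_g=0$, this holds for the limit at zero, because $g(s)+\frac\beta2s^2$ is then convex. At $s_f$ it is at most $\theta_\alpha(f)$, because $g\le f$. So it is at most $\theta_\alpha(f)$ in between, which says that $g(s)\le f^{[\alpha]}(s)$.

Finally, a function and its convex envelope have the same minimum after any linear function is added. Thus $e_g=e_{g^{[\beta]}}\le e_{f^{[\alpha]}}$. □

## 2 Convergence Analysis of the Algorithms

Define

$$\ell_t(\mathbf Z)=h(\mathbf X^t)+\langle\nabla h(\mathbf X^t),\mathbf Z-\mathbf X^t\rangle+\frac\beta2\|\mathbf Z-\mathbf X^t\|_F^2=\ell_t(\mathbf B^t)+\frac\beta2\|\mathbf Z-\mathbf B^t\|_F^2.$$

Wherever (2) applies, we have

$$h(\mathbf Z)\le\ell_t(\mathbf Z)\le h(\mathbf Z)+\frac\Delta2\|\mathbf Z-\mathbf X^t\|_F^2.\tag{10}$$

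### 2.1 Proof of Theorem 3

Let $q=f^{[a]}$ and $P_t(\mathbf Z)=\ell_t(\mathbf Z)+\sum_iq(\sigma_i(\mathbf Z))$. The sum of an even convex function over the singular values is convex (Lewis 1995). Hence $P_t$ is $(\beta-a)$-strongly convex. We first prove

$$P_t(\mathbf X^{t+1})\le P_t(\mathbf Y)-\frac\Delta2\|\mathbf Y-\mathbf X^{t+1}\|_F^2.\tag{11}$$

In case (1), $\mathbf X^{t+1}$ minimizes $P_t$, so (11) is strong convexity.

In case (2), we adapt the usual estimate for hard thresholding (Liu and Barber 2020). At each $s>0$, either $q$ touches the concave function $f\ge q$, or $q$ is locally a concave parabola. In both situations $q$ has a local affine majorant which touches it at $s$. A continuous function with this property is concave. So $q$ is concave on $[0,\infty)$.

Let $\theta=q'(0+)$, which is finite because $q(s)+\frac a2s^2$ is convex on $\mathbb R$. Write $\mathbf B^t=\sum_i\sigma_i\mathbf u_i\mathbf v_i^T$, and let $x$ be the $R$-th singular value of $\mathbf X^{t+1}$. Scalar optimality and concavity give $\beta(\sigma_R-x)\le\theta$. Therefore

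$$\mathbf E=\sum_{i>R}(\sigma_i-\theta/\beta)_+\mathbf u_i\mathbf v_i^T$$

has spectral norm at most $x$, and $\langle\mathbf E,\mathbf X^{t+1}\rangle=0$.

The scalar proximal operator vanishes on $[0,\theta/\beta]$. So $\mathbf X^{t+1}=\mathbf{Prox}^\sigma_{q/\beta}(\mathbf B^t-\mathbf E)$, which is the unconstrained minimizer of $P_t+\beta\langle\mathbf E,\cdot\rangle$. Strong convexity gives

$$P_t(\mathbf X^{t+1})\le P_t(\mathbf Y)+\beta\langle\mathbf E,\mathbf Y\rangle-\frac{\beta-a}2\|\mathbf Y-\mathbf X^{t+1}\|_F^2.$$

In the singular bases of $\mathbf B^t$, let $\mathbf Y_{11}$ be the leading $R\times R$ block of $\mathbf Y$, and let $\mathbf Y_{22}$ be the complementary block. Both have rank at most $r$. Thus $\langle\mathbf E,\mathbf Y\rangle\le x\sqrt r\,\|\mathbf Y_{22}\|_F$. Applying the Eckart–Young theorem to the leading block,

$$\|\mathbf Y-\mathbf X^{t+1}\|_F^2\ge(R-r)x^2+\|\mathbf Y_{22}\|_F^2\ge2\sqrt{\frac{R-r}r}\,\langle\mathbf E,\mathbf Y\rangle.$$

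The choice of $a$ now gives (11).

In both cases, (10), (11) and $q\le f$ imply

$$P_t(\mathbf X^{t+1})\le F_f(\mathbf Y)+\frac\Delta2\big(\|\mathbf Y-\mathbf X^t\|_F^2-\|\mathbf Y-\mathbf X^{t+1}\|_F^2\big).\tag{12}$$

The left side is nonincreasing in $t$, because $P_{t+1}(\mathbf X^{t+2})\le F_q(\mathbf X^{t+1})\le P_t(\mathbf X^{t+1})$. Summing (12), as in Beck and Teboulle (2009), gives

$$P_{T-1}(\mathbf X^T)\le F_f(\mathbf Y)+\frac\Delta{2T}\|\mathbf Y-\mathbf X^0\|_F^2.$$

Let $d$ be the minimum of $\ell_{T-1}$ over matrices of rank at most $R$. By (10) and $h\ge0$, we have $d\ge0$. Using (10) and Lemma 1,

$$F_g(\widehat{\mathbf X})\le d+\sum_{i\le R}e_g(\sigma_i(\mathbf B^{T-1}))\le\rho\Big(d+\sum_{i\le R}e_q(\sigma_i(\mathbf B^{T-1}))\Big)=\rho P_{T-1}(\mathbf X^T).\qquad\square$$

### 2.2 Proof of Theorem 4(1)

At step $t$, put $\lambda=\kappa\beta\eta_t^2/2$, $f=\lambda\mathbf 1_{s\ne0}$ and $q=M_{\lambda,\alpha}$. By Section 1.1, $\mathbf X^{t+1}=\mathbf{Prox}^\sigma_{q/\beta}(\mathbf B^t)$. It is an unconstrained minimizer of $P_t$, so (11) holds. All iterates have rank at most $k$, so (10) applies and (12) holds.

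We have $e_q(\sigma)=\frac\beta2\sigma^2$ on $[0,\eta_t]$, and $e_q$ is nondecreasing on $[0,\infty)$. Hence

$$P_t(\mathbf X^{t+1})\ge\ell_t(\mathbf B^t)+\frac\beta2\sum_i\min\{\sigma_i(\mathbf B^t),\eta_t\}^2=\ell_t(\widehat{\mathbf X}^t)+\frac{k\beta\eta_t^2}2\ge h(\widehat{\mathbf X}^t)+\lambda r.$$

Also $F_f(\mathbf Y)\le h(\mathbf Y)+\lambda r$. The terms $\lambda r$ cancel in (12), and averaging over $t$ gives (8). □

## 3 Proofs of the Lower Bounds

### 3.1 Label Cover

An instance of Smooth Label Cover consists of a regular graph $(V,E)$ and maps $\pi_{e,v}:[L]\to[L']$, one for each edge $e$ and each endpoint $v$. A labeling $l:V\to[L]$ satisfies $e=vw$ if $\pi_{e,v}(l(v))=\pi_{e,w}(l(w))$.

**Lemma 2.** *(Guruswami et al. 2016; see also Briët, Regev, and Saket 2017) For every $\zeta>0$ there is $d$ such that, for every $\gamma>0$, there are $L,L'$ with the following property. It is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\zeta$. This holds for instances in which:*

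*(a) for each $v$ and $i\ne j$, we have $\pi_{e,v}(i)=\pi_{e,v}(j)$ for at most a fraction $\gamma$ of the edges at $v$;*

*(b) each fibre of each $\pi_{e,v}$ has at most $d$ elements;*

*(c) every set of $\delta|V|$ vertices spans at least $\frac{\delta^2}2|E|$ edges.*

Fix a rational $\tau\in(0,1)$. For $u=(u_v)\in(\mathbb R^L)^V$, call $v$ *peaked* if $\|u_v\|_\infty\ge\tau$ and $\|u_v\|_2^2\le1/\tau$. Call $u$ *spread* if at most $\tau|V|$ vertices are peaked. The next lemma is the decoding argument of the two papers just cited, in the form needed here.

**Lemma 3.** *For every $\tau$ there is $L$ such that, given a rational subspace $\mathcal U\subseteq(\mathbb R^L)^V$, it is NP-hard to distinguish the following cases.*

*YES: $\mathcal U$ contains a vector $u^*$ such that each $u_v^*$ is a standard basis vector, with index $l(v)$.*

*NO: Every $u\in\mathcal U$ is spread.*

*Proof.* Take $\zeta=\tau^8/128$, and then $\gamma$ with $\gamma(16d^2/\tau^3)^2\le\tau^2/4$. Define $\mathcal U$ by

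$$\sum_{i\in\pi_{e,v}^{-1}(j)}u_{v,i}=\sum_{i\in\pi_{e,w}^{-1}(j)}u_{w,i}\qquad(e=vw\in E,\ j\in[L']).$$

A labeling which satisfies all edges gives $u^*$.

Suppose some $u\in\mathcal U$ is not spread. For peaked $v$, the set $A_v=\{i:|u_{v,i}|\ge\tau/(4d)\}$ has at most $16d^2/\tau^3$ elements. By (a), (c) and regularity, at least a fraction $\tau^2/4$ of the edges $e=vw$ have both ends peaked, with $\pi_{e,v}$ injective on $A_v$ and $\pi_{e,w}$ injective on $A_w$.

On such an edge, choose $i$ with $|u_{v,i}|\ge\tau$. By (b), the sum over its fibre has absolute value at least $3\tau/4$. The matching fibre at $w$ has the same sum and contains at most one element of $A_w$. So it contains some $i'$ with $|u_{w,i'}|\ge\tau/2$.

Label each peaked $v$ independently and uniformly from $\{i:|u_{v,i}|\ge\tau/2\}$. This set has at most $4/\tau^3$ elements. The expected fraction of satisfied edges is at least $\tau^8/64>\zeta$. □

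### 3.2 The Hard Losses

Each reduction uses a rational $b>0$ and an injective linear map $\Phi:(\mathbb R^L)^V\to\mathbb R^N$. The image of $\Phi$ is orthogonal to the all-ones vector, and $N=O(|V|)$. Let $K$ be the image under $\Phi$ of $\mathcal U$, or of a polytope in $\mathcal U$. Define, on $N\times N$ matrices,

$$h(\mathbf X)=\frac\beta2\|\mathbf X-b\mathbf I\|_F^2-\Delta\max_{z\in K}\Big\{\langle z,\operatorname{diag}(\mathbf X-b\mathbf I)\rangle-\frac12\|z\|^2\Big\}.\tag{13}$$

As a function of $x=\operatorname{diag}(\mathbf X-b\mathbf I)$, the maximum is convex and at most $\frac12\|x\|^2$. Its gradient is the projection onto $K$, which is 1-Lipschitz. So $h\ge0$, and (2) holds. The projection is a convex quadratic program, which is solvable exactly in polynomial time (Kozlov, Tarasov, and Khachiyan 1979).

If $K$ is a subspace, then $h$ is a quadratic form in $\mathbf X-b\mathbf I$ with Hessian $\alpha\Pi+\beta(\mathrm{Id}-\Pi)$, for a rational orthogonal projection $\Pi$. It is thus a least squares loss. Its data can be taken rational, since $\alpha$ and $\beta$ are sums of rational squares.

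Suppose an algorithm returns $\widehat{\mathbf X}$ satisfying (3). Compute the maximizer $z=\Phi u$ in (13) at $\widehat{\mathbf X}$, and accept if $u$ is not spread. A NO instance is never accepted. So it suffices to show that, **on a YES instance, a spread $u$ contradicts (3)**.

Completing the square gives

$$h(\widehat{\mathbf X})=\frac\beta2\Big\|\widehat{\mathbf X}-b\mathbf I-\frac\Delta\beta\operatorname{Diag}(z)\Big\|_F^2+\frac{\alpha\Delta}{2\beta}\|z\|^2.$$

By Lemma 1,

$$F_g(\widehat{\mathbf X})\ge\sum_{i=1}^N\varphi(z_i),\qquad\varphi(x)=e_g\Big(b+\frac\Delta\beta x\Big)+\frac{\alpha\Delta}{2\beta}x^2.\tag{14}$$

The function $\sqrt{e_g}$ is an infimum of $\sqrt{\beta/2}$-Lipschitz functions, so it is $\sqrt{\beta/2}$-Lipschitz. Also, $e_g(y)=\min_{x\ge0}g(x)+\frac\beta2(y-x)_+^2$ for $y\ge0$, which is nondecreasing. Hence

$$\varphi(x)\ge e_g(b)-\sqrt{2\beta e_g(b)}\,|x|\ \text{ for all }x,\qquad\varphi(x)\ge e_g(b)\ \text{ for }x\ge0.\tag{15}$$

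### 3.3 Proof of Theorem 1(2)

Since (6) fails, formula (4) gives $b>0$ and a finitely valued $\xi$ such that

$$\rho A<e_g(b),\qquad A=\mathbb Ef(\xi)+\frac\alpha2\operatorname{Var}\xi+\frac\beta2(\mathbb E\xi-b)^2.$$

The strict inequality survives small changes of $b$ and of the probabilities, and the addition of an atom of small probability. It also survives moving the values of $\xi$ slightly toward zero. So we may assume that $b$ is rational, that $\operatorname{Var}\xi>0$, and that $\xi$ is uniform on a list of rationals $\xi_1,\dots,\xi_D$. Fix $\varepsilon>0$ with $\rho A+\varepsilon\,\mathbb E\xi^2<e_g(b)$.

Index the coordinates by $(v,\omega)\in V\times[D]^L$, and put

$$(\Phi u)(v,\omega)=\sum_{i=1}^Lu_{v,i}(\xi_{\omega_i}-\mathbb E\xi).$$

On the block of $v$, this has mean zero and mean square $\|u_v\|_2^2\operatorname{Var}\xi$. Let

$$K=\Phi\Big\{u\in\mathcal U:\ u\ge0,\ \sum_iu_{v,i}\le1\text{ for all }v\Big\}.$$

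Encoding a labeling problem by a polytope in this way goes back to Bellare and Rogaway (1995).

On a YES instance, let $\mathbf Y$ be diagonal with entries $\xi_{\omega_{l(v)}}$. Using $\Phi u^*\in K$ in (13) gives $F_f(\mathbf Y)\le NA$. So (3) implies

$$F_g(\widehat{\mathbf X})\le N(\rho A+\varepsilon\,\mathbb E\xi^2).\tag{16}$$

In the polytope, $\|u_v\|_2^2\le\|u_v\|_\infty\le1$. If $u$ is spread, it follows that $\sum_v\|u_v\|_2^2\le2\tau|V|$, so $\|z\|^2\le2\tau N\operatorname{Var}\xi$. By (14), (15) and the Cauchy–Schwarz inequality,

$$F_g(\widehat{\mathbf X})\ge N\big(e_g(b)-O(\sqrt\tau)\big).$$

The implied constant does not depend on $\tau$ or on the instance. For small $\tau$, this contradicts (16). □

### 3.4 Proof of Theorem 2(1)

Choose $b,\xi,\varepsilon$ as above, now with $\rho A+\varepsilon\,\mathbb E\xi^2<e_g(b)/2$. Use the same $\Phi$ and the subspace $K=\Phi\mathcal U$. Inequality (16) still holds.

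Consider the mean of $\varphi(z_i)$ on the block of a vertex $v$ which is not peaked.

- If $\|u_v\|_2^2>1/\tau$, the quadratic term of $\varphi$ makes the mean at least $e_g(b)$ for small $\tau$.
- If $\|u_v\|_2^2\le\tau$, the mean is at least $e_g(b)-O(\sqrt\tau)$ by (15).
- Otherwise, $\|u_v\|_\infty<\tau<\sqrt\tau\,\|u_v\|_2$. By the Berry–Esseen theorem, a fraction at least $\frac12-O(\sqrt\tau)$ of the entries are nonnegative. By (15), the mean is at least $e_g(b)/2-O(\sqrt\tau)$.

Since $\varphi\ge0$, a spread $u$ gives $F_g(\widehat{\mathbf X})\ge N(e_g(b)/2-O(\sqrt\tau))$. For small $\tau$, this contradicts (16). □

### 3.5 Proof of Theorem 2(2)

The factor two above arises because a subspace contains nearly Gaussian vectors of any variance. To remove it, we encode each label at $J$ densities at once. A nearly Gaussian block can be useful at only a bounded number of these, but its squared norm is charged at all of them. Mixing tests over a range of scales is a known device (Håstad 2001).

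Let $J$ be a large integer, $\tau=2^{-J-1}$, $W=2^{JL}$ and $r=WJ|V|$. For each $v\in V$ and $j\in[J]$, form a block of $2^jW$ coordinates by listing every $\omega\in[2^j]^L$ equally often. Put

$$(\Phi u)(v,j,\omega)=\sum_{i=1}^Lu_{v,i}\big(\mathbf 1_{\omega_i=1}-2^{-j}\big),\qquad K=\Phi\mathcal U.$$

**Lemma 4.** *(1) On a YES instance, some $y\in\{0,1\}^N$ with exactly $r$ ones satisfies $\operatorname{dist}(y,K)^2\le r/J$.*

*(2) If $u$ is spread, then $z=\Phi u$ satisfies*

$$\#\{i:|z_i|\ge1\}\le\frac{16\|z\|^2+r}J.$$

*Proof.* (1) Take $y(v,j,\omega)=\mathbf 1_{\omega_{l(v)}=1}$. It has $W$ ones in each block, and

$$\|y-\Phi u^*\|^2=W|V|\sum_{j=1}^J2^{-j}\le r/J.$$

(2) Put $\mu_v=\|u_v\|_2^2$. On the block $(v,j)$, $z$ is a sum of independent centered variables. Its mean square is $2^{-j}(1-2^{-j})\mu_v$, so

$$\|z\|^2\ge\frac{WJ}2\sum_v\mu_v.$$

Its fourth moment is at most $3\cdot4^{-j}\mu_v^2+2^{-j}\|u_v\|_4^4$. By Markov's inequality, $\#\{i:|z_i|\ge1\}\le W\sum_vS_v$, where

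$$S_v=\sum_{j=1}^J\min\big\{2^j,\ 3\cdot2^{-j}\mu_v^2+\|u_v\|_4^4\big\}.$$

Splitting at $2^j=\sqrt3\,\mu_v$ and summing two geometric series gives

$$\sum_j\min\{2^j,\,3\cdot2^{-j}\mu_v^2\}\le4\sqrt3\,\mu_v\le7\mu_v.$$

If $\|u_v\|_\infty<\tau$, then $S_v\le7\mu_v+J\tau^2\mu_v\le8\mu_v$. For every vertex, $S_v\le2^{J+1}=1/\tau$. So $S_v\le\mu_v$ if $\mu_v>1/\tau$, and the peaked vertices contribute at most $|V|$ in total. Therefore

$$W\sum_vS_v\le8W\sum_v\mu_v+W|V|\le\frac{16\|z\|^2+r}J.\qquad\square$$

We now prove the theorem. Since $\theta_\alpha(f)<\theta_\beta(g)$, there are $s>0$ and a rational $b>0$ with

$$\frac{f(s)}s+\frac\alpha2s<\beta b<\theta_\beta(g).$$

Put $3\delta=\beta bs-f(s)-\frac\alpha2s^2>0$ and $\varepsilon=\delta/s^2$.

On a YES instance, take $\mathbf Y=s\operatorname{Diag}(y)$. By Lemma 4(1), the projection of $y$ onto $K$ has squared norm at least $r-r/J$. Hence

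$$F_f(\mathbf Y)\le\frac\beta2b^2N-3\delta r+\frac{\Delta s^2r}{2J}.$$

Since $\|\mathbf Y\|_F^2=s^2r$, for large $J$ the guarantee (3) gives

$$F_g(\widehat{\mathbf X})\le\frac\beta2b^2N-\delta r.\tag{17}$$

Fix a rational $\eta>0$ with $\beta b+\Delta\eta\le\theta_\beta(g)$, and put $c_0=\alpha\Delta/(4\beta)$. For $|x|<\eta$, the argument of $e_g$ in (14) is below the threshold. So $\varphi(x)=\frac\beta2b^2+\Delta bx+\frac\Delta2x^2$ there. For all $x$, we have $\varphi(x)\ge2c_0x^2$. With $C=\frac\beta2b^2+\Delta^2b^2/(4c_0)$, these two facts give

$$\varphi(x)\ge\frac\beta2b^2+\Delta bx+c_0x^2-C\,\mathbf 1_{|x|\ge\eta}.$$

In this reduction we test $u/\eta$ for being spread, in place of $u$. This is allowed because $\mathcal U$ is a subspace. If $u/\eta$ is spread, then (14), $\sum_iz_i=0$ and Lemma 4(2) give

$$F_g(\widehat{\mathbf X})\ge\frac\beta2b^2N+\Big(c_0-\frac{16C}{J\eta^2}\Big)\|z\|^2-\frac{Cr}J.$$

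The constants $c_0,C,\eta,\delta$ do not depend on $J$. For large $J$, this contradicts (17). □

### 3.6 Proof of Theorem 4(2)

Take $g=\mathbf 1_{s\ne0}$ and $f=cg$. Then $\theta_\alpha(f)=\sqrt{2c\alpha}<\sqrt{2\beta}=\theta_\beta(g)$.

Section 3.5 uses (3) only for the matrix $\mathbf Y=s\operatorname{Diag}(y)$, whose rank is the known number $r$. An output of rank at most $cr$ which satisfies (8) has

$$F_g(\widehat{\mathbf X})\le h(\mathbf Y)+cr+\varepsilon\|\mathbf Y\|_F^2=F_f(\mathbf Y)+\varepsilon\|\mathbf Y\|_F^2.$$

So the same test decides the NP-hard problem of Lemma 3. □
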